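# Sharp Regularization Guarantees for Anticorrelated Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with anticorrelated perturbations (Anti-PGD) was designed to penalize the trace of the Hessian. On general smooth losses, however, the error in its convergence theorem is larger than the effect of the penalty. In this paper, we determine the true size of this error. For step size $\eta$ and perturbations of norm $r$, we show that the first $N$ iterates lie within $\tilde O(r)$ of points where the squared regularized gradient is on average $O(1/(\eta N)+\eta^2r^4+r^6)$. This squares both error terms of the original theorem. If the trace is replaced by a log-determinant, the term $\eta^2r^4$ improves to $\tilde O(\eta^{4/3}r^{16/3})$, so the guarantee detects the regularizer even at constant step sizes. The bounds need no convexity, Łojasiewicz inequality or manifold of minimizers, and their constants do not depend on the dimension. We also prove that both error floors are optimal, the second up to logarithms.

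## 1. Introduction

Flat minima of the training loss have long been associated with good test performance (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017). This has prompted the design of optimizers that seek them out. Among the simplest is *Anti-PGD*, due to Orvieto et al. (2022), which adds the increments of an i.i.d. sequence to gradient descent (GD).

The general guarantee for this method is Theorem 2.1 of that paper. For noise variance $\sigma^2$, it bounds the average squared gradient of $\tilde L=L+\frac{\sigma^2}{2}\operatorname{Tr}\nabla^2L$ by

$$O\big(1/(\eta N)+\eta\sigma^2+\sigma^3\big).\tag{1}$$

The squared gradient of the regularizer is only of order $\sigma^4$. Hence (1) holds equally with the regularizer deleted, or with its sign reversed. The question we study is *which regularizer Anti-PGD minimizes on an arbitrary smooth loss, and to what accuracy*.

**Contribution.** The gradients in (1) are evaluated at shifted iterates, which lie one perturbation away from the actual ones. We allow a shift of the same size, up to logarithms, and prove two theorems. First, the error floor $\eta\sigma^2+\sigma^3$ can be replaced by its square. It drops further for a log-determinant regularizer, on which Anti-PGD converges at the rate of exact GD. Second, these floors are optimal. In particular, at constant step size the floor for the log-determinant is $\sigma^{16/3}$ up to logarithms. The lower bound comes from a landscape that traps Anti-PGD although it has no stationary point nearby.

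### 1.1 Related Work

**Rates for noise injection.** Anti-PGD is stochastic gradient descent (SGD) on a smoothed loss, so the analysis of Ghadimi & Lan (2013) applies to it. H. Zhang et al. (2024) use this approach for a two-point variant. Koloskova et al. (2023) give rates for general linearly correlated noise, measured on the unregularized loss. Orvieto et al. (2023) study the regularizers that smoothing induces in overparametrized models.

**Motion along minimizers.** Building on Li et al. (2022), Shalova et al. (2024) show that Anti-PGD follows the gradient flow of the trace along a manifold of minimizers as $\eta,\sigma\to0$. Ahn et al. (2024) obtain rates for a related method under a local Polyak–Łojasiewicz inequality. For zeroth-order methods, see L. Zhang et al. (2025) in the convex case and Bruno & Lim (2026) for Langevin dynamics.

**Label noise.** The closest analysis is that of Damian et al. (2021) for label-noise SGD. We take three things from it: the log-determinant regularizer, the idea of measuring stationarity at a nearby point, and the subtraction of a linear process that is carried from one time window to the next. We compare the results in §2.3.

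**SGD with a Lipschitz Hessian.** Epochs that end once the iterate has moved far enough appear in Fang et al. (2019), and our exponent $4/3$ reflects the scaling behind their $\epsilon^{-3.5}$ rate. Daneshmand et al. (2018) showed that an algorithm's own noise can suffice to leave saddle points.

## 2. Regularization by Anti-PGD at Finite Step Size

We first fix the setting, then motivate the regularizer and state the main theorem.

**Problem setting.** We call $L\in C^4(\mathbb R^d)$ *admissible* if it is bounded below and $\|\nabla^kL\|\le1$ everywhere for $k=2,3,4$, in operator norm. A general bound $\beta$ is covered by passing to $(L/\beta,\eta\beta)$. Up to normalization, these are the conditions behind (1): its statement assumes Lipschitz third derivatives, its proof also uses Lipschitz gradients, and the case $k=3$ follows by interpolation.

We fix $\bar\eta<2$ and take $0<\eta\le\bar\eta$. The positive constants $c,C,r_0$ depend only on $\bar\eta$.

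**Anti-PGD.** As in (1), let the $\xi_n$ be independent and uniform on $\{-\sigma,\sigma\}^d$. The method and its shifted form $z_n=w_n-\xi_n$ are

$$w_{n+1}=w_n-\eta\nabla L(w_n)+\xi_{n+1}-\xi_n,\qquad z_{n+1}=z_n-\eta\nabla L(z_n+\xi_n),$$

with $z_0$ deterministic. We write

$$r=\|\xi_n\|=\sigma\sqrt d,\qquad \ell=\log(1/r),\qquad \Delta=L(z_0)-\inf L+r^2 .$$

### 2.1 The Regularizer and Its Convergence

For small $r$, the textbook SGD argument, recalled in Appendix A, gives

$$\mathbb E\Big[\frac1N\sum_{n<N}\|\nabla\tilde L(z_n)\|^2\Big]\le C\Big(\frac{\Delta}{\eta N}+\eta r^2+r^6\Big).\tag{2}$$

This detects the regularizer only if $\eta\ll r^2$. The term $\eta r^2$ cannot be removed at the points $z_n$, since for $L=\frac12\|\cdot\|^2$ the left side tends to $\eta r^2/(2-\eta)$. In that example it merely records an oscillation around the minimum. We therefore use the criterion of Damian et al. (2021),

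$$G_\gamma(f,w)=\min_{\|y-w\|\le\gamma}\|\nabla f(y)\|,$$

with $\gamma$ of the size of the oscillation.

The oscillation also changes the regularizer, as the following heuristic shows. On a quadratic with Hessian $H\succ0$, the stationary covariance of $w_n$ is

$$S(H)=\sigma^2\big(I-\tfrac\eta2H\big)^{-1};$$

the scalar formula is in Appendix C of Orvieto et al. (2022). Averaging $\nabla L$ over fluctuations with this covariance gives, to second order, the gradient of

$$F=L-\frac{\sigma^2}{\eta}\log\det\Big(I-\frac\eta2\nabla^2L\Big).\tag{3}$$

As $\eta\to0$, $F$ tends to $\tilde L$. The next theorem confirms this prediction even when the Hessian is singular, indefinite and changing along the trajectory.

**Theorem 2.1 (Regularized gradients at every stable step size).** *Let $L$ be admissible, $0<\eta\le\bar\eta$, $0<r\le r_0$ and $\gamma=\ell^6r$. For every dimension $d$, every $z_0$ and every $N\ge1$,*

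$$\mathbb E\Big[\frac1N\sum_{n<N}G_\gamma(F,w_n)^2\Big]\le C\Big(\frac{\Delta}{\eta N}+\ell^{24}\eta^{4/3}r^{16/3}+r^6\Big),\tag{4}$$

$$\mathbb E\Big[\frac1N\sum_{n<N}G_\gamma(\tilde L,w_n)^2\Big]\le C\Big(\frac{\Delta}{\eta N}+\eta^2r^4+r^6\Big).\tag{5}$$

The proof is in Appendix A. We have not optimized the powers of $\ell$. The nearby points are constructed in the proof only, and the algorithm is unchanged.

### 2.2 Comparison with Earlier Rates

A guarantee says something about flatness once the gradient is at most $\varepsilon r^2$ with $\varepsilon\ll1$. The table shows what each bound requires to reach this level, omitting constants.

| Bound | Loss | Range | Step size | Iterations |
|---|---|---|---|---|
| (1) | $\tilde L$ | not reached | – | – |
| (2) | $\tilde L$ | $\varepsilon\gtrsim r$ | $\varepsilon^2r^2$ | $\Delta\varepsilon^{-4}r^{-6}$ |
| (5) | $\tilde L$ | $\varepsilon\gtrsim r$ | $\varepsilon$ | $\Delta\varepsilon^{-3}r^{-4}$ |
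| (4) | $F$ | $\varepsilon\gtrsim\ell^{12}r^{2/3}$ | constant | $\Delta\varepsilon^{-2}r^{-4}$ |

The last line is the usual rate of exact GD on $F$, which would require third derivatives of $L$. The two-point estimator of H. Zhang et al. (2024) has variance $O(r^4)$, so the textbook argument gives it the floor $\eta r^4+r^6$ and $\Delta\varepsilon^{-4}r^{-4}$ iterations. Theorem 2.1 needs fewer iterations, with one gradient per step.

### 2.3 Comparison with Label Noise

The theorem of Damian et al. (2021) concerns least squares, assumes a Kurdyka–Łojasiewicz inequality, and starts near an almost global minimizer. For regularization strength $\lambda$, it certifies at best a relative accuracy $\tilde O(\lambda^{1/4})$ within distance $\tilde O(\lambda^{1/2})$. With $\lambda=r^2$, bound (4) gives $\tilde O(\lambda^{1/3})$ within the same distance, without any of these assumptions. The algorithms differ, so neither result implies the other.

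### 2.4 Connection to Valleys of Minima

The freedom to move by $\gamma$ does not erase the information about flatness. Suppose that the set $\Gamma$ of minimizers is nonempty and that $\|\nabla L\|\ge\alpha\operatorname{dist}(\cdot,\Gamma)$ everywhere. Suppose also that on $\Gamma$ all nonzero Hessian eigenvalues are at least $\alpha>0$. For $x\in\Gamma$, let $\Pi_x$ project onto $\ker\nabla^2L(x)$. Then

$$\mathfrak g(x)=d^{-1}\Pi_x\nabla\operatorname{Tr}\nabla^2L(x)$$

is the slope of the normalized trace along the valley.

**Corollary 2.2 (Flatness along a valley).** *In the setting of Theorem 2.1, and under these assumptions, let $x_n\in\Gamma$ be closest to $w_n$. With $C_\alpha$ depending only on $\alpha$ and $\bar\eta$,*

$$\mathbb E\Big[\frac1N\sum_{n<N}\big(\|\mathfrak g(x_n)\|^2+\|w_n-x_n\|^2\big)\Big]\le C_\alpha\Big(\frac{\Delta}{\eta Nr^4}+\eta^2+\ell^{12}r^2\Big).$$

Starting on $\Gamma$ and choosing $\eta\asymp\ell^6r\asymp\sqrt\epsilon$, Anti-PGD thus reaches slope $\sqrt\epsilon$ in $\tilde O(\epsilon^{-5/2})$ steps. The bound of Ahn et al. (2024) for general losses is $O(\epsilon^{-3})$. Their assumptions are local, whereas those of the corollary are global.

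## 3. Trapping on a Frustrated Slope

We now show that Theorem 2.1 is sharp. We first describe the landscape behind the exponent $16/3$ (§3.1) and then state the lower bounds (§3.2).

### 3.1 The Frustrated Slope Landscape

For $u\in\mathbb R^3$ and $s=(v,a,b)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, with indices modulo 3 and small $\lambda,g,\delta>0$, let

$$V(u,s)=\frac\lambda2\|s\|^2+b\sum_ia_i(v_i-v_{i+1})+\sum_i\Big(\frac{u_i^3}{3}+(g-\sigma^2)u_i+\delta u_iv_{i+1}v_{i+2}\Big).\tag{6}$$

Its trace-regularized version satisfies

$$\partial_{u_i}\tilde V=u_i^2+g+\delta v_{i+1}v_{i+2}.$$

Among three real numbers, some two have a nonnegative product. Hence $\|\nabla\tilde V\|\ge g$ everywhere.

Three random variables, in contrast, can be pairwise negatively correlated, and the second term of (6) feeds such noise into $v$. With suitable parameters, $u_i$ then feels the average gradient $u_i^2-g$ and is held near $\sqrt g$.

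### 3.2 Lower Bounds

**Theorem 3.1 (Optimality of the error floors).** *Let $0<r\le r_0$, $0<\eta\le\bar\eta$ and $\gamma\le r^{3/4}$. Each of the following holds for some admissible $L$ in dimension at most 10 and some $z_0$ with $\Delta\le C$. Both may depend on $r$ and $\eta$.*

1. ***The term $r^6$ is necessary.*** *For all $n$, both $G_\gamma(F,w_n)^2$ and $G_\gamma(\tilde L,w_n)^2$ are at least $cr^6$.*
2. ***The trace incurs the term $\eta^2r^4$.*** *If $\eta\ge Cr$ and $N\ge r^{-5}$, the left side of (5) is at least $c\eta^2r^4$.*
3. ***The exponents $4/3$ and $16/3$ are exact.*** *With probability at least $1/2$, we have $G_\gamma(F,w_n)^2\ge c\,\ell^{-64}\eta^{4/3}r^{16/3}$ for all $n\le e^{\ell^2/2}$.*

The proof is in Appendix B. For $\eta\le Cr$, both floors in Theorem 2.1 are of order $r^6$. For larger $\eta$, the term $\Delta/(\eta N)$ is negligible at $N=\lfloor e^{\ell^2/2}\rfloor$. Thus, at every step size, the floor in (5) is optimal up to a constant and the floor in (4) is optimal up to logarithms. This remains true if the radius is enlarged from $\ell^6r$ to $r^{3/4}$.

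## 4. Conclusion and Future Work

We determined how accurately Anti-PGD minimizes a regularized loss on general smooth landscapes. The trace of the Hessian describes its bias up to a relative error of order $\eta+r$. The log-determinant (3) describes it up to $\eta^{2/3}r^{2/3}+r$, ignoring logarithms.

Several questions remain. We treated Bernoulli perturbations and full gradients, and mini-batch noise should change the covariance $S(H)$. Our assumptions exclude losses with unbounded Hessians, such as the widening valley of Orvieto et al. (2022). Finally, it would be interesting to know whether another correlation structure removes the trap of §3.

## Appendix A. Proof of Theorem 2.1

**Preliminary considerations.** We shrink $r_0$ whenever needed. For symmetric $H$, we write $H=H_+-H_-$ and $|H|=H_++H_-$. The nuclear and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_{\rm F}$.

The vector $\nabla^3L[M]$ has entries $\sum_{jk}\partial^3_{ijk}L\,M_{jk}$ and norm at most $\|M\|_1$. Differentiating (3) gives $\nabla F=\nabla L+\frac12\nabla^3L[S(\nabla^2L)]$. For $\|H\|,\|H'\|\le1$ we have $\|S(H)\|_1\le Cr^2$ and $\|S(H)-S(H')\|_1\le C\eta r^2\|H-H'\|$. Hence, pointwise,

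$$\max_{k=0,1,2}\|\nabla^k(F-L)\|\le Cr^2,\qquad\|\nabla F-\nabla\tilde L\|\le C\eta r^2\|\nabla^2L\|.\tag{7}$$

In particular $F$ is $(1+Cr^2)$-smooth. Since $\eta\le\bar\eta<2$, for all $y$ and $b$,

$$F\big(y-\eta(\nabla F(y)+b)\big)\le F(y)-c\eta\|\nabla F(y)\|^2+C\eta\|b\|^2.\tag{8}$$

The first bound of (7), and hence (8), also hold for $\tilde L$. The vector $\nabla L(z+\xi)$ has mean $\nabla\tilde L(z)+O(r^3)$ and total variance at most $r^2$. Therefore

$$\mathbb E[\tilde L(z_{n+1})\mid z_n]\le\tilde L(z_n)-c\eta\|\nabla\tilde L(z_n)\|^2+C\eta r^6+C\eta^2r^2,$$

which sums to (2). If $\eta\le r^4$, then (2) and (7) prove the theorem. **From now on, $\eta\ge r^4$.**

We use two further facts. For $0\le s\le1$, $k\ge0$ and $0\le q\le2$,

$$\max\{|1-\eta s|,(1+\eta s)^{-1}\}\le e^{-c\eta s},\qquad(\eta s)^qe^{-c\eta sk}\le C(k+1)^{-q}.\tag{9}$$

By Pinelis (1994, Theorem 3.5), martingale differences $X_j$ in a Hilbert space with deterministic bounds $\|X_j\|\le a_j$ satisfy

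$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>s\Big(\sum_ja_j^2\Big)^{1/2}\Big)\le2e^{-s^2/2}.\tag{10}$$

**Plan.**

1. We cut time into epochs, freeze the Hessian in each, and subtract the linear response to the noise.
2. The remaining noise has small partial sums. A second subtraction turns the iterates into inexact GD on $F$.
3. We show that the descent pays for passing from one epoch to the next.
4. Negative curvature forces short epochs, but each of these produces descent with constant probability.

### A.1 Three Deterministic Lemmata

For a sequence $a$, let $\dot a_n=a_{n+1}-a_n$ and

$$[a]_T=\max_J|J|^{-1/2}\Big\|\sum_{n\in J}a_n\Big\|,$$

where $J$ ranges over nonempty intervals of $\{0,\dots,T-1\}$. We set $[a]_0=0$. The first lemma is a discrete borderline case of the inequality of Young (1936).

**Lemma A.1 (Products).** *For matrices $A_n$ and vectors $x_n$,*

$$[Ax]_T\le\Big(\max_{n<T}\|A_n\|+C\sqrt T\log(2T)\,[\dot A]_{T-1}\Big)[x]_T.$$

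*Proof.* Let $\Sigma(J)=\sum_{n\in J}(A_n-A_{\min J})x_n$. Splitting $J$ into consecutive halves gives

$$\Sigma(J)=\Sigma(J_1)+\Sigma(J_2)+(A_{\min J_2}-A_{\min J_1})\sum_{n\in J_2}x_n .$$

The last term has norm at most $|J|[\dot A]_{T-1}[x]_T$, and $\Sigma$ vanishes on singletons. Iterating gives $\|\Sigma(J)\|\le\lceil\log_2|J|\rceil\,|J|[\dot A]_{T-1}[x]_T$. It remains to add $A_{\min J}\sum_Jx_n$. ∎

Next, as in shadowing arguments for hyperbolic systems, we solve stable directions forward and unstable directions backward in time. Let $H$ be symmetric with $\|H\|\le1$, and set

$$t=\eta T,\qquad W=|H|+t^{-1}I,\qquad\|u\|_W^2=u^\top Wu .$$

Extend $a_0,\dots,a_{T-1}$ by zero. For $0\le n\le T$, define

$$(\Lambda a)_n=\eta\sum_{k=0}^{T-1}\big(K_k^+a_{n-1-k}-K_k^-a_{n+k}\big),$$

where $K_k^+=(I-\eta H_+)^k\mathbf 1_{[0,\infty)}(H)$ and $K_k^-=(I+\eta H_-)^{-k-1}\mathbf 1_{(-\infty,0)}(H)$.

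**Lemma A.2 (Two-sided variation of constants).** *The sequence $f=\Lambda a$ satisfies $f_{n+1}=(I-\eta H)f_n+\eta a_n$ for $n<T$, and*

$$\max_{n\le T}\|f_n\|_W^2+\eta^{-1}[\dot f]_T^2\le C\eta\log^2(2T)\,[a]_T^2 .$$

*Proof.* The terms with $k\ge T$ vanish, so the sums may be extended to infinity. The recursion then follows by shifting the index.

By (9), for $k<T$,

$$\|W^{1/2}(K_k^\pm-K_{k+1}^\pm)\|\le C\eta^{-1/2}(k+1)^{-3/2},\qquad\|W^{1/2}K_T^\pm\|\le Ct^{-1/2}.$$

A sum of $k+1$ consecutive terms of $a$ has norm at most $\sqrt{k+1}\,[a]_T$. Summation by parts therefore gives $\|f_n\|_W\le C\sqrt\eta\log(2T)[a]_T$.

Finally, $\dot f=\eta a-\eta Hf$. Shifting $a$ does not increase $[a]_T$, and $\sum_{k<T}\|\eta HK_k^\pm\|\le C\log(2T)$ by (9). Hence $[\dot f]_T\le C\eta\log(2T)[a]_T$. ∎

The third lemma lets us change the frozen Hessian. Its proof uses the classical Sylvester-equation method for spectral subspaces (Bhatia, 1997, Chapter VII).

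**Lemma A.3 (Change of Hessian).** *Let $H,H'$ be symmetric with $\|H-H'\|\le\mu$, where $\mu>0$, and let $P=\mathbf 1_{(2\mu,\infty)}(H)$. For every $v$ there is a decomposition $H_+^{1/2}v=(H'_+)^{1/2}v'+j$ with*

$$\|v'\|\le3\|Pv\|,\qquad j^\top(|H|+\mu I)j\le C\mu^2\|v\|^2 .$$

*Proof.* Put $M=|H|+\mu I$ and $M'=|H'|+\mu I$. For all $u$,

$$\|Mu\|\le\|H'u\|+2\mu\|u\|\le3\|M'u\|.$$

The square root is operator monotone, so $M\preceq3M'$.

Let $e=H_+^{1/2}v$ and $P'=\mathbf 1_{(\mu,\infty)}(H')$. Define

$$v'=(H')^{-1/2}P'Pe,\qquad j=(I-P)e+Xe,\qquad X=(I-P')P,$$

with the inverse taken on the range of $P'$. Then

$$\|v'\|^2\le2(Pe)^\top(M')^{-1}Pe\le6(Pe)^\top M^{-1}Pe\le6\|Pv\|^2 .$$

Also $\|M^{1/2}(I-P)e\|^2\le6\mu^2\|v\|^2$.

Let $U_1=\frac32\mu I-H'$ on the range of $I-P'$, and $U_2=H-\frac32\mu I$ on the range of $P$. On these spaces $U_1\succeq M'/4$ and $U_2\succeq H/4$. Moreover $U_1X+XU_2=E$, where $E=(I-P')(H-H')P$. Thus $X=\int_0^\infty e^{-sU_1}Ee^{-sU_2}\,ds$.

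Since $\int_0^\infty\|U_i^{1/2}e^{-sU_i}u\|^2ds=\|u\|^2/2$, Cauchy–Schwarz gives $\|U_1^{1/2}XU_2^{1/2}\|\le\mu/2$. Hence $\|(M')^{1/2}Xe\|\le2\mu\|v\|$, and $M\preceq3M'$ finishes the proof. ∎

### A.2 The Dynamics within One Epoch

Set

$$\tau=\sqrt\eta\,r,\qquad\theta=\ell^6(\eta r^4)^{1/3}+r^{3/2}.$$

In this subsection, time is counted from the start of the epoch, and probabilities are conditional on the past. The epoch starts from a *state* $(p_0,H,v_0,\kappa)$, determined by the past, with $H$ symmetric and

$$z_0=p_0+H_+^{1/2}v_0,\quad\|v_0\|\le\ell^2\tau,\quad\|H\|\le1,\quad\|H-\nabla^2L(p_0)\|\le\kappa\le1/\eta.\tag{11}$$

The first state is $(z_0,\nabla^2L(z_0),0,0)$. With $R=I-\eta H_+$, define

$$v_{n+1}=Rv_n-\eta H_+^{1/2}\xi_n,\qquad e_n=H_+^{1/2}v_n,\qquad x_n=e_n+\xi_n,\qquad p_n=z_n-e_n .$$

Then $w_n=p_n+x_n$, $\dot e_n=-\eta H_+x_n$ and $H_-x_n=H_-\xi_n$.

**Length of the epoch.** Let

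$$\omega=\sigma\|H_-\|_{\rm F},\qquad\vartheta=\max\{\theta,\ \kappa/2,\ \ell^2(\eta\omega^2)^{1/3}\},\qquad\bar T=\lceil1/(\eta\vartheta)\rceil,\qquad\bar t=\eta\bar T .$$

As $\omega\le r$, we have $\eta\vartheta\le1$. Hence $1/\vartheta\le\bar t\le2/\vartheta$ and $\bar T\le r^{-6}$.

The epoch ends at the first $T\in\{1,\dots,\bar T\}$ with $[\dot p]_T^2\ge\eta(\eta T)^{-3}$, and we then call it *moving*. If there is no such time, it ends at $T=\bar T$. In both cases $t=\eta T$ satisfies

$$\ell^{18}\eta r^4\le8t^{-3},\qquad\ell^6\eta\omega^2\le8t^{-3},\qquad r^2t\le2\sqrt r,\qquad\kappa\le4/t.\tag{12}$$

Since the epoch did not end at $T-1$,

$$\sqrt T\,[\dot p]_{T-1}\le3/t,\qquad\|p_n-p_0\|\le3/t\quad(n<T).\tag{13}$$

**Regular epochs.** Let $q_n=\frac12\nabla^3L(p_0)[x_nx_n^\top-S(H_+)]$. We call the epoch *regular* if

$$\max_{n\le T}\|v_n-R^nv_0\|\le C_0\ell\tau,\quad[x]_T\le C_0\ell^2r,\quad[q]_T\le C_0\ell^4r^2,\quad[H_-\xi]_T\le C_0\ell\omega.\tag{14}$$

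This event is determined by $\xi_0,\dots,\xi_{T-1}$. Its first inequality implies $\|v_n\|\le2\ell^2\tau$.

**Lemma A.4 (Concentration).** *For a suitable constant $C_0$, the epoch is regular with probability at least $1-r^{10}$.*

*Proof.* It suffices to prove (14) with $\bar T$ in place of $T$. We apply (10) with $s=C\sqrt\ell$ and take a union bound over at most $r^{-12}$ intervals.

For the first inequality, write $v_n-R^nv_0=-\eta\sum_{j<n}R^{n-1-j}H_+^{1/2}\xi_j$. By (9), the squared bounds on the summands add up to at most $C\ell\tau^2$. For the last inequality, reveal the signs one coordinate at a time. On an interval $J$, the squared bounds add up to $|J|\omega^2$.

For the other two, diagonalizing $H_+$ gives

$$\sum_{i\ge0}\|R^iH_+^{1/2}v\|^2\le C\|v\|^2/\eta.\tag{15}$$

If $J=\{k,\dots,k'\}$, then

$$\sum_{n\in J}x_n=\sum_{i<|J|}R^ie_k+\sum_{j\in J}R^{k'-j}\xi_j .$$

By (15) and Cauchy–Schwarz, the first sum has norm at most $C\ell^2r\sqrt{|J|}$. The second is controlled by (10).

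For $q$ we solve a Poisson equation, a standard device in stochastic approximation (Benveniste et al., 1990). For $a,b$ in the range of $H_+$, let $Q(a,b)=\sum_{i\ge0}R^iab^\top R^i$. Put $Q_n=Q(e_n,e_n)$ and $\zeta_n=\eta H_+\xi_n$. Since $e_{n+1}=Re_n-\zeta_n$,

$$\begin{aligned}M_n&:=x_nx_n^\top-S(H_+)+Q_{n+1}-Q_n\\&=e_n\xi_n^\top+\xi_ne_n^\top-Q(Re_n,\zeta_n)-Q(\zeta_n,Re_n)+\xi_n\xi_n^\top+Q(\zeta_n,\zeta_n)-S(H_+).\end{aligned}$$

This is a martingale difference, because

$$\mathbb EQ(\zeta_n,\zeta_n)=\sigma^2\eta H_+(2I-\eta H_+)^{-1}=S(H_+)-\sigma^2I .$$

By (15), $\|M_n\|_1\le C(r^2+r\|v_n\|)$ and $\|Q_n\|_1\le C\|v_n\|^2/\eta$. Now apply (10) to $\nabla^3L(p_0)[M_n]\mathbf 1\{\|v_n\|\le2\ell^2\tau\}$. The telescoping terms contribute at most $C\ell^4r^2$. ∎

**Lemma A.5 (Descent in a regular epoch).** *In a regular epoch there are points $y_n$, $n<T$, with $\|y_n-w_n\|\le\gamma$, and a state $(p',H',v',1/t)$ at time $T$, such that*

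$$F(p')-F(p_0)\le-c_1D-c_1t^{-3}\mathbf 1_{\rm moving}+C\mathcal E.$$

*Here $D=\eta\sum_{n<T}\|\nabla F(y_n)\|^2$, $\mathcal E=\ell^{-2}t^{-3}+tr^6$, and $c_1>0$ depends only on $\bar\eta$.*

*Proof.* **Expansion.** We have $\dot p_n=-\eta\nabla L(p_n+x_n)+\eta H_+x_n$. Expanding around $p_n$ gives

$$\dot p_n=-\eta\big(\nabla F(p_n)+m_n-H_-\xi_n+b_n\big),\qquad m_n=(\nabla^2L(p_n)-H)x_n+q_n,\tag{16}$$

where

$$2b_n=(\nabla^3L(p_n)-\nabla^3L(p_0))[x_nx_n^\top]+\nabla^3L(p_0)[S(H_+)]-\nabla^3L(p_n)[S(\nabla^2L(p_n))]+O(\|x_n\|^3).$$

The Hessian is 1-Lipschitz, so Lemma A.1 and (12)–(14) give

$$[m]_T\le C\ell^4(r^2+r/t).\tag{17}$$

Next, $\|x_n\|\le r+2\ell^2\tau$ and $\|S(H_+)-S(H)\|_1\le\eta\sigma^2\operatorname{Tr}H_-\le\eta r\omega$. Hence

$$\|b_n\|\le C\big(\ell^4r^2/t+\eta r\omega+\ell^6\tau^3+r^3\big).$$

By (12), it follows that

$$t\|b_n\|^2\le C\big(\ell^8(r^2t)^2t^{-3}+(r^2t)\eta\omega^2+(r^2t)\ell^{12}\eta r^4+tr^6\big)\le C\mathcal E\le Ct^{-3}.\tag{18}$$

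**The nearby points.** Let $f=\Lambda(H_-\xi-m)$ and $y_n=p_n-f_n$ for $n\le T$. By Lemma A.2, (12), (14) and (17),

$$\|f_n\|_W^2+\eta^{-1}[\dot f]_T^2\le C\eta\big(\ell^{10}r^4+\ell^{10}r^2t^{-2}+\ell^4\omega^2\big)\le C\ell^{-2}t^{-3}.\tag{19}$$

In particular, $\|f_n\|\le\sqrt t\|f_n\|_W\le1/t$. We can also write $f=H_-\Lambda x-\Lambda m$. Lemma A.2 and $\eta\le t$ then give

$$\|f_n\|\le\|(\Lambda x)_n\|_W+\sqrt t\|(\Lambda m)_n\|_W\le C\ell^3\tau+C\ell^5r\big(\sqrt{\eta r^2t}+\sqrt{\eta/t}\big)\le C\ell^5r .$$

Thus $\|y_n-w_n\|\le\|f_n\|+\|x_n\|\le\gamma$.

**Inexact gradient descent.** By (7), (11) and (12), on any ball of radius $O(1/t)$ around $p_0$,

$$\|\nabla^2L-H\|+\|\nabla^2F-H\|\le C/t.\tag{20}$$

Subtracting the recursion of $f$ from (16) yields

$$\dot y_n=-\eta(\nabla F(y_n)+b_n'),\qquad b_n'=b_n+\nabla F(p_n)-\nabla F(y_n)-Hf_n .$$

By (20), $\|b_n'\|\le\|b_n\|+C\|f_n\|/t$, so $t\|b_n'\|^2\le C\mathcal E$. Together with (8), this gives

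$$F(y_T)\le F(y_0)-cD+C\mathcal E,\qquad[\dot y]_T^2\le\sum_{n<T}\|\dot y_n\|^2\le C\eta(D+\mathcal E).\tag{21}$$

In a moving epoch, $\eta t^{-3}\le[\dot p]_T^2\le2[\dot y]_T^2+2[\dot f]_T^2$. Hence

$$t^{-3}\mathbf 1_{\rm moving}\le C(D+\mathcal E).\tag{22}$$

We may also use (20) at the final time. If $T=1$, then $t<2$ and (20) holds on all of $\mathbb R^d$. If $T\ge2$, then

$$\|\dot y_{T-1}\|\le C\|\dot y_{T-2}\|+2\eta\max_n\|b_n'\|\le C/t,$$

so $y_T$ and $p_T$ lie within $C/t$ of $p_0$.

**The next state.** Let $H'=\nabla^2L(p_T)$ and $\mu=\ell/t$, so that $\|H-H'\|\le\mu$. Apply Lemma A.3 to $v_T$, and put $p'=p_T+j$. By (9) and (14),

$$\|v'\|\le3\big(e^{-2c\ell}\ell^2\tau+C_0\ell\tau\big)\le\ell^2\tau .$$

By (12), $\|j\|_W^2\le C\ell^6\tau^2t^{-2}\le\ell^{-2}t^{-3}$, and so $\|j\|\le1/t$. Therefore $(p',H',v',1/t)$ satisfies (11). It is determined by the past and $\xi_0,\dots,\xi_{T-1}$.

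**The endpoints.** Write $g_n=\nabla F(y_n)$. By (20), both $W^{-1}\nabla^2F$ and $W^{-1/2}\nabla^2F\,W^{-1/2}$ have norm at most $C$ on the convex hull of the points $y_n$, $p_n$ and $p'$. The first bound gives

$$\Big|\|g_{n+1}\|_{W^{-1}}^2-\|g_n\|_{W^{-1}}^2\Big|\le C\|g_{n+1}+g_n\|\,\|\dot y_n\|\le C\eta(\|g_n\|^2+\|b_n'\|^2).$$

Also $\min_{n<T}\|g_n\|_{W^{-1}}^2\le t\min_{n<T}\|g_n\|^2\le D$. It follows that $\|g_n\|_{W^{-1}}^2\le C(D+\mathcal E)$ for all $n\le T$.

The vectors $p_0-y_0=f_0$ and $p'-y_T=f_T+j$ have squared $W$-norm at most $C\mathcal E$. Taylor's theorem thus gives

$$|F(p_0)-F(y_0)|+|F(p')-F(y_T)|\le C\sqrt{(D+\mathcal E)\mathcal E}+C\mathcal E .$$

Combining this with (21) and the AM–GM inequality yields $F(p')-F(p_0)\le-cD+C\mathcal E$. Applying (22) to half of the term $cD$ completes the proof. ∎

**Lemma A.6 (Negative curvature causes motion).** *If $\vartheta=\ell^2(\eta\omega^2)^{1/3}$, the epoch is regular and moving with probability at least $1/25$.*

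*Proof.* From $\vartheta\ge\theta$ we get $\omega\ge\ell^6r^2$. Let $\lambda=\omega/(2r)\ge r$. Then

$$(\vartheta/\lambda)^3=4\ell^6\eta r^2/\lambda\le8\ell^6r.\tag{23}$$

Let $\Pi=\mathbf 1_{[\lambda,\infty)}(H_-)$. The discarded eigenvalues contribute at most $r^2\lambda^2=\omega^2/4$ to $\omega^2$, so $\sigma^2\|\Pi H_-\|_{\rm F}^2\ge\frac34\omega^2$. Define

$$B_n=\Pi H_-^{1/2}(I+\eta H_-)^{-n},\qquad Y=\eta\sum_{n<\bar T}B_{n+1}H_-\xi_n,\qquad a=\eta\sum_{n<\bar T}B_{n+1}\nabla F(p_0).$$

By (23), $\lambda\bar t\ge1$. Summing over the eigenvalues $s\ge\lambda$ of $H_-$,

$$\mathbb E\|Y\|^2=\eta\sigma^2\sum_ss^2\,\frac{1-(1+\eta s)^{-2\bar T}}{2+\eta s}\ge c\eta\omega^2 .$$

As a sum of fixed vectors with independent signs, $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac12\mathbb E\|Y\|^2$ with probability at least $1/12$. Moreover $Y$ is symmetric, $a$ is determined by the past, and $\max_\pm\|Y\pm a\|\ge\|Y\|$. Hence

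$$\mathbb P\big(\|Y-a\|\ge c\sqrt\eta\,\omega\big)\ge1/24.\tag{24}$$

Now suppose that the epoch is regular and not moving. Then $T=\bar T$, $1/t\le\vartheta$ and $\|p_T-p_0\|\le1/t$. By (13), (16), (18) and (20),

$$p_{n+1}-p_0=(I-\eta H)(p_n-p_0)-\eta\big(\nabla F(p_0)+m_n-H_-\xi_n+O(t^{-2})\big).$$

Multiply by $B_{n+1}$, use $B_{n+1}(I-\eta H)=B_n$, and sum. This gives

$$\|Y-a\|\le\|B_T\|/t+\|(\Lambda m)_0\|_W+Ct^{-2}\eta\sum_{n\ge1}\|B_n\| .$$

Since $(1+\eta s)^T\ge st$, we have $\|B_T\|\le1/(t\sqrt\lambda)$. By (9), $\|B_n\|\le C(\eta n)^{-1/2}e^{-c\eta\lambda n}$, so $\eta\sum_{n\ge1}\|B_n\|\le C/\sqrt\lambda$. Using Lemma A.2, (17), (23) and $\sqrt\eta\,\omega=\ell^{-3}\vartheta^{3/2}$, we obtain

$$\frac{\|Y-a\|}{\sqrt\eta\,\omega}\le C\Big(\ell^3\sqrt{\vartheta/\lambda}+\ell^5r^2/\omega+\ell^5\vartheta/\lambda\Big)\le\frac C\ell .$$

On the event in (24), the epoch is therefore moving or irregular. Lemma A.4 finishes the proof. ∎

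### A.3 Proof of the Main Result

**Irregular epochs.** In an irregular epoch, take $y_n=z_n$, define $D$ as before, and let the next state be $(z_T,\nabla^2L(z_T),0,0)$. Since $\|\nabla L(w_n)-\nabla F(z_n)\|\le Cr$, inequality (8) gives $F(z_T)\le F(z_0)-cD+Ctr^2$. Furthermore,

$$F(z_0)-F(p_0)\le\|\nabla F(z_0)\|\|e_0\|+C\|e_0\|^2\le\tfrac c2D+C\ell^4r^2 .$$

After decreasing $c_1$ if necessary, $F(p')-F(p_0)\le-c_1D+1$.

**A potential.** Let $c_2=c_1/100$, and assign the value $\Phi=F(p_0)+c_2\kappa^3$ to a state. For small $r$, the coefficient $C\ell^{-2}$ of $t^{-3}$ in Lemma A.5 is at most $c_2$. In every epoch, the next value $\Phi'$ therefore satisfies

$$\Phi'-\Phi+c_1D\le Ctr^6+\mathbf 1_{\rm irregular}+c_2Z,$$

where

$$Z=\begin{cases}-98\,\bar t^{-3}&\text{if the epoch is regular and moving},\\2\bar t^{-3}-\kappa^3&\text{if it is regular and not moving},\\0&\text{if it is irregular}.\end{cases}$$

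There are three possibilities for $\vartheta$, and the past determines which one occurs.

1. If $\vartheta=\theta$, then $Z\le2t\theta^4$, because $t=\bar t\ge1/\theta$ when the epoch is not moving.
2. If $\vartheta=\kappa/2$, then $\bar t^{-3}\le\kappa^3/8$, so $Z\le0$.
3. Otherwise Lemma A.6 applies, and $\mathbb EZ\le(2-98/25)\bar t^{-3}\le0$.

Also $\mathbb P(\text{irregular})\le r^{10}\le\eta r^6\le t\theta^4$. Conditionally on the past, we conclude that

$$\mathbb E[\Phi'-\Phi+c_1D]\le C\theta^4\,\mathbb E[t].$$

**Summation.** We return to the original time index and sum over the epochs that start before time $N$. There are at most $N$ of them, and whether an epoch is among them is known at its start. Their values of $t$ add up to at most $\eta N+2/\theta$. All random variables involved take finitely many values. Since $\Phi\ge\inf F$,

$$c_1\eta\sum_{n<N}\mathbb E\|\nabla F(y_n)\|^2\le F(z_0)-\inf F+C\theta^3+C\eta N\theta^4\le C\Delta+C\eta N\theta^4 .$$

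As $\|y_n-w_n\|\le\gamma$, this proves (4). Bound (5) follows from (7) and

$$\ell^{24}\eta^{4/3}r^{16/3}=(\eta^2r^4)^{2/3}(\ell^{72}r^8)^{1/3}\le\eta^2r^4+r^6 .\qquad∎$$

### A.4 Proof of Corollary 2.2

Constants may now depend on $\alpha$. Let $y$ attain $G=G_\gamma(\tilde L,w_n)$, and let $x\in\Gamma$ be closest to $y$. Then $\|y-x\|\le\|\nabla L(y)\|/\alpha\le C(G+r^2)$. Hence $\|w_n-x_n\|$ and $\|x-x_n\|$ are at most $C(G+\gamma)$.

We claim that $\|\mathfrak g(x_n)\|\le C(G/r^2+\gamma)$. If $G>r^2$, this holds because $\|\mathfrak g\|\le1$. Otherwise $\|y-x\|\le Cr^2$. Since $\nabla L(x)=0$ and $\Pi_x\nabla^2L(x)=0$, Taylor's theorem gives

$$\Pi_x\nabla\tilde L(y)=\tfrac{r^2}{2}\mathfrak g(x)+O(r^4).$$

For any $x,x'\in\Gamma$,

$$\|(I-\Pi_x)\Pi_{x'}\|\le\|\nabla^2L(x)\Pi_{x'}\|/\alpha\le\|x-x'\|/\alpha .$$

Thus $\Pi_x$, and with it $\mathfrak g$, is Lipschitz on $\Gamma$. This proves the claim. Squaring, averaging and applying (5) completes the proof. ∎

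## Appendix B. Proof of Theorem 3.1

Since $G_\gamma$ decreases in $\gamma$, we take $\gamma=r^{3/4}$. In each example $r\asymp\sigma$, and $c_0>0$ is an absolute constant small enough to make $L$ admissible.

### B.1 The Term $r^6$

In dimension one, let $z_0=0$ and

$$L(u)=c_0\big(\sigma^4\sin(\sqrt2u/\sigma)-\tfrac1{10}\sigma^3\sin u\big).$$

Since $\sqrt2\cos\sqrt2>1/10$, both values $L'(z\pm\sigma)$ are positive at $z=0$ and negative at $z=-\pi\sigma/\sqrt2$. The maps $z\mapsto z-\eta L'(z\pm\sigma)$ are increasing, because $|L''|\le C\sigma^2$. They therefore preserve the interval $[-\pi\sigma/\sqrt2,0]$.

In $\tilde L$ the oscillating term cancels, leaving $\tilde L(u)=-\frac{c_0}{10}\sigma^3(1-\sigma^2/2)\sin u$. By (7), $|F'-\tilde L'|\le C\sigma^4$. Hence $|F'|$ and $|\tilde L'|$ are at least $c\sigma^3$ on $[-1,1]$. ∎

### B.2 The Term $\eta^2r^4$

In dimension two, let $z_0=0$ and

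$$L(u,v)=c_0\big(v^2+(1-\cos v)\sin u\big)+\psi(u),\qquad\psi(u)=\frac{\sigma^2(\eta\cos u-\frac{c_0}2\sin u)}{1-\sigma^2/2}.$$

Then $\Delta\le Cr^2$. On the line $v=0$, the Hessian is $\operatorname{diag}(\psi'',\lambda)$ with $\lambda=c_0(2+\sin u)$. A direct computation gives

$$\partial_u\tilde L(u,0)=-\eta\sigma^2\sin u,\qquad\partial_uF(u,0)=\eta\sigma^2\Big(-\sin u+\frac{c_0\lambda\cos u}{2(2-\eta\lambda)}+O(\sigma^4)\Big).$$

Hence $|\partial_uF(u,0)|+|\partial_u\tilde L(u',0)|\ge c\eta\sigma^2$ whenever $|u-u'|\le2\gamma$.

Each $f\in\{F,\tilde L\}$ is even in $v$ and satisfies $\partial_v^2f\ge c_0/2$. Therefore $|v|\le C\|\nabla f(u,v)\|$, and by smoothness $|\partial_uf(u,0)|\le C\|\nabla f(u,v)\|$. It follows that

$$G_\gamma(F,w)^2+G_\gamma(\tilde L,w)^2\ge c\eta^2r^4\qquad\text{for all }w.$$

If $N\ge r^{-5}$ and $\eta/r$ exceeds a large constant, (4) bounds the expected average of the first term by half of the right side. ∎

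### B.3 The Frustrated Slope

**Choice of parameters.** Let $L=c_0\chi V$, where $V$ is given by (6) and $\chi$ is a fixed smooth compactly supported function equal to 1 on the unit ball. Put

$$h=c_0\eta,\qquad\nu=(h\sigma^4)^{1/3},\qquad\lambda=\ell^6\nu,\qquad\bar\lambda=\lambda(2-h\lambda),$$

$$\delta=\ell^{-26},\qquad g=\frac{\delta\nu^3}{2\bar\lambda}\asymp\ell^{-32}\nu^2 .$$

We start at $s=0$ and $u_i=\sqrt g$, and consider the region

$$\mathcal B=\big\{\|s\|\le\nu/\ell,\ \ |u_i-\sqrt g|\le\sqrt g/2\text{ for all }i\big\}.$$

Within distance $\gamma+r$ of $\mathcal B$, we have $\|\nabla\tilde L\|\ge c_0g$ by §3.1, and $\|\nabla^2L\|\le Cr^{3/4}$. There, (7) gives $\|\nabla F-\nabla\tilde L\|\le C\eta r^{11/4}\le c_0g/2$. So $z_n\in\mathcal B$ implies $G_\gamma(F,w_n)\ge c_0g/2$, which is the claimed bound. It remains to show that $z_n$ stays in $\mathcal B$.

**One step from $\mathcal B$.** Primes denote the next iterate. In $\mathcal B$ we have $\|\nabla^2V\,\xi\|\le C\lambda\sigma\le\delta\sigma^2$. Also $\xi_{u_i}^2=\sigma^2$ exactly. Expanding the quadratic map $\nabla V$ gives

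$$s'=(1-h\lambda)s+O(h\nu^2/\ell^2)-h\zeta,\qquad u_i'=u_i-h(u_i^2+g+\delta\pi_i)-h\phi_i,\tag{25}$$

where $\pi_i=v_{i+1}v_{i+2}$ and the $O(\cdot)$ term depends only on the current point. The variables $\zeta$ and $\phi_i$ are conditionally centered, and

$$\|\zeta\|\le C\sigma^2,\qquad|\phi_i|\le C\delta\sigma^2,\qquad\zeta_{v_i}=\xi_b(\xi_{a_i}-\xi_{a_{i-1}})+O(\delta\sigma^2).$$

Thus $\mathbb E[\zeta_{v_i}\zeta_{v_j}]=-\sigma^4(1+O(\delta))$ for $i\ne j$. Using $h\sigma^4=\nu^3$ and $h\sigma^2\le\nu$, we get

$$\mathbb E\pi_i'=(1-h\bar\lambda)\pi_i-h\nu^3(1+O(1/\ell)),\qquad|\pi_i'-\mathbb E\pi_i'|\le Ch\sigma^2\nu .$$

**Removing the product.** Let $q_i=u_i-\sqrt g-\delta\pi_i/\bar\lambda$. Whenever $\|s\|\le\nu$, the correction $\delta\pi_i/\bar\lambda$ is $O(\sqrt g/\ell)$. The terms containing $\pi_i$ cancel in the drift of $q_i$, and $\delta\nu^3/\bar\lambda=2g$. Hence

$$\mathbb Eq_i'-q_i=-h\big(u_i^2-g+O(g/\ell)\big)=-h\big(2\sqrt g\,q_i+(u_i-\sqrt g)^2+O(g/\ell)\big).$$

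In $\mathcal B$, it follows that

$$\big|\mathbb Eq_i'-(1-2h\sqrt g)q_i\big|\le hg/3,\qquad|q_i'-\mathbb Eq_i'|\le Ch\delta\sigma^2.\tag{26}$$

**The exit time.** Fix $n$, and unroll the recursions (25) for $s$ and (26) for $q_1,q_2,q_3$. Apply (10), with deviation parameter $\sqrt2\,\ell$, to the four weighted noise sums, setting their increments to zero from the first exit onward. Outside an event of probability $8e^{-\ell^2}$, if $z_0,\dots,z_{n-1}\in\mathcal B$, then at time $n$

$$\|s\|\le\frac{C\nu^2}{\ell^2\lambda}+C\ell\sqrt{\nu^3/\lambda}\le\frac{C\nu}{\ell^2},$$

$$|q_i|\le\frac{\sqrt g}6+C\ell\delta\sqrt{\nu^3/\sqrt g}\le\Big(\frac16+\frac C\ell\Big)\sqrt g .$$

These bounds place $z_n$ in $\mathcal B$. The first exit therefore occurs at time $n$ with probability at most $8e^{-\ell^2}$. Summing over $n\le e^{\ell^2/2}$ gives a probability of at most $8e^{-\ell^2/2}\le1/2$. ∎
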